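\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Mst}{M^{p\text{-}stb}}

\title{Sorting in Networks with Any Number of Types:\\ Uniqueness and Exact Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bjerre-Nielsen studies network formation with complementary types, transfers, a quota of $\kappa\ge2$ links per agent, and a spillover that is the same for all indirect connections. His characterization of the pairwise stable networks is restricted to two types. We obtain it for any number of types, provided each type has $n_x\ge\kappa+2$ agents with $\kappa n_x$ even. Under these conditions, and for positive spillovers up to an exact threshold, the stable networks are precisely the perfectly sorted ones in which each type is connected and all quotas are filled. Above the threshold no stable network exists if $\kappa$ is even. If $\kappa$ is odd, none exists until a second explicit threshold is reached. We also determine all efficient networks, and with them the exact point at which sorting becomes inefficient. Examples show that the characterization can fail if $\kappa+2$ is replaced by $\kappa+1$ or if the parity condition is dropped.
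\end{abstract}

\section{Introduction}

Social ties concentrate among people who are alike \citep{mcpherson}. In the marriage market of \citet{becker}, complementarity between types makes this pattern both stable and efficient. \citet{bn15,bn20} asks what remains of that conclusion when agents have several partners and, as in \citet{jw}, also benefit from indirect connections.

His main theorem concerns the networks in which each type forms a component of its own and every agent fills her quota of links. They are pairwise stable for moderate spillovers, and they become inefficient before they become unstable. The theorem further asserts that no other network is stable, but only when there are two types. This last part matters most for prediction, because it turns excessive sorting from a possible outcome into the only stable one.

There is a real obstacle to adding types. A single link may then give access to many types at once. Knowing that two isolated types do not wish to connect therefore does not tell us whether an integrated society would fall apart.

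\paragraph{Contributions}
We work throughout in the setting of that theorem: supermodular link values, a common quota $\kappa\ge2$, and hyperbolic decay, under which all indirect connections have the same weight $\delta\in(0,1)$.

Our first result, Theorem~\ref{thm:main}, removes the restriction to two types. It requires that each type have $n_x\ge\kappa+2$ agents and that $\kappa n_x$ be even. The second condition is needed for the sorted networks to exist at all. Uniqueness then holds on the whole range of spillovers where the sorted networks are stable, with no loss from the number of types. The theorem also goes beyond that range. With an even quota, any larger spillover leaves no stable network. With an odd quota, the same is true below a second threshold.

Second, Theorem~\ref{thm:eff} identifies all efficient networks whenever $n_x>\kappa$ and $\kappa n_x$ is even. They group the types into intervals and join consecutive types of an interval by exactly two links. This replaces the earlier bound on the efficiency threshold by its exact value, which can be smaller by a factor proportional to the number of types.

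Third, we show that the conditions of Theorem~\ref{thm:main} are needed. For every quota, uniqueness can fail with three types of $\kappa+1$ agents each. Without the parity condition it can fail even with two types, so Theorem~1(iii) of \citet{bn15} is not correct as stated. A last example shows that the second threshold for odd quotas cannot be raised in general.

\paragraph{Related literature}
The closest work is \citet{bn15} and its journal version \citet{bn20}, whose abstract also confines uniqueness to two types. Our comments on specific statements and formulas refer to the former text. The stability of the sorted networks below the threshold is his result. We also borrow two of his devices: recruiting an agent who receives no positive transfer on a redundant same-type link, and splicing two components together by exchanging two links. His uniqueness argument follows a chain of deviations that alternates between the two types. Ours is a count over the whole network, which shows that an unsorted stable network would need more bridges than a forest can have.

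Without spillovers the model is a one-sided version of the multiple partners game of \citet{sotomayor}, studied by \citet{biro}. From that literature we take the practice of recording payoffs link by link. There, stable networks maximize total value, which is no longer true with spillovers. \citet{bj} study the general conflict between stability and efficiency under transfers. Segregation arises from type-dependent linking costs in \citet{dz} and \citet{blm}, and is studied under assortative interests and capacity constraints by \citet{jm}. The payoffs in those models differ from the ones used here.

\paragraph{Paper organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:sorting} treats stable networks and Section~\ref{sec:structure} efficient ones. Section~\ref{sec:limits} contains the counterexamples and Section~\ref{sec:discussion} lists what remains open. Auxiliary results are in Appendix~\ref{app:aux} and the main proofs in Appendix~\ref{app:proofs}.

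\section{Model}\label{sec:model}

There is a finite set $N$ of agents. Agent $i$ has type $x_i\in X\subset\mathbb R$, where $X$ is the set of realized types and $|X|\ge2$. The agents of type $x$ form the set $N_x$, of size $n_x$.

\paragraph{Linking and networks}
A \emph{network} $\mu$ is a simple undirected graph on $N$ in which no degree exceeds the \emph{quota} $\kappa\ge2$. We always assume \emph{self-sufficiency}, meaning $n_x>\kappa$ for all $x$. We say that \emph{parity} holds if $\kappa n_x$ is even for all $x$.

A link is \emph{internal} if its ends have the same type, and a \emph{cross link} otherwise. Let $\hat M$ be the set of $\kappa$-regular networks whose components are the sets $N_x$. It is non-empty exactly when parity holds: necessity follows by summing degrees, and sufficiency is part of Fact~\ref{fact:chain}.

\paragraph{Network measures}
Let $\nu_i(\mu)$ be the set of neighbors of $i$, and $R_i(\mu)$ the set of other agents in her component. A link is \emph{cyclic} if it lies on a cycle, and a \emph{bridge} otherwise.

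\paragraph{Utility}
A partner of type $y$ is worth $z(x,y)>0$ to an agent of type $x$. Neighbors count fully, and all other connected agents count with weight $\delta\in(0,1)$. Writing $\lambda=\delta/(1-\delta)$, utility is given by
\[
\frac{u_i(\mu)}{1-\delta}=\sum_{j\in\nu_i(\mu)}z(x_i,x_j)+\lambda\,\rho_i(\mu),
\qquad \rho_i(\mu)=\sum_{j\in R_i(\mu)}z(x_i,x_j).
\]
A network is \emph{efficient} if it maximizes $U=\sum_iu_i$. Put
\[
Z(x,y)=z(x,y)+z(y,x),\qquad a_x=z(x,x),\qquad D(x,y)=a_x+a_y-Z(x,y).
\]
We assume \emph{supermodularity}: $Z(x,y)+Z(x',y')>Z(x,y')+Z(x',y)$ whenever $x>x'$ and $y>y'$. We have $D(x,x)=0$, and supermodularity gives
\begin{equation}\label{eq:D}
D(x,y)>0\quad(x\ne y),\qquad D(x,v)>D(x,y)+D(y,v)\quad(x<y<v).
\end{equation}

\paragraph{Transfers and stability}
On each link $ij$, agent $i$ receives a transfer $\tau_{ij}=-\tau_{ji}$. Her payoff is $\pi_i=u_i+\sum_{j\in\nu_i}\tau_{ij}$.\footnote{In \citet{bn15} unlinked agents may also pay each other, but only transfers on links are binding. A payer would withdraw any other payment, so we set such payments to zero.} A coalition of one or two agents may delete any links of its members. A pair may in addition form the link between them, subject to the quota, and choose the transfer on it. Transfers on deleted links lapse, and those on retained links with outsiders are unchanged. The coalition \emph{blocks} if some such move makes all its members strictly better off. A network is \emph{pairwise stable} if there are transfers at which no such coalition blocks. The set of these networks is $\Mst_\delta$.

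\paragraph{Slots and swaps}
Give each agent $\kappa$ \emph{slots}, each either holding one of her links or vacant. A slot has the type of its owner. It is \emph{outer} if it is vacant or holds a cross link. The \emph{excess} of a slot $s$ of agent $i$ is
\[
e(s)=\begin{cases} z(x_i,x_j)+\tau_{ij}/(1-\delta)-a_{x_i}&\text{if $s$ holds $ij$,}\\ -a_{x_i}&\text{if $s$ is vacant.}\end{cases}
\]
The two excesses on a link $ij$ sum to $-D(x_i,x_j)$, and any division of this sum can be achieved by a transfer. Moreover
\begin{equation}\label{eq:payoff}
\frac{\pi_i}{1-\delta}=\kappa a_{x_i}+\sum_{s\text{ of }i}e(s)+\lambda\rho_i(\mu).
\end{equation}
Let $s$ and $t$ be slots of distinct, non-adjacent agents $i$ and $j$. The \emph{swap} of $s$ and $t$ deletes the links in these slots, if any, and forms $ij$. If $\Delta$ is the resulting change in $\rho_i+\rho_j$, the pair's joint gain divided by $1-\delta$ is
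\begin{equation}\label{eq:gain}
-D(x_i,x_j)-e(s)-e(t)+\lambda\Delta .
\end{equation}
A positive gain can be shared through the new transfer. Stability therefore requires \eqref{eq:gain} to be non-positive for every swap.

\section{Sorting in type}\label{sec:sorting}

\subsection{Weak externalities}
When spillovers are weak, self-sufficiency is the only condition needed on the population. Let $V_x=\sum_{y\in X}n_yz(x,y)$.

\begin{proposition}\label{prop:weak}
If $2\lambda V_x<a_x$ for all $x$ and $2\lambda(V_x+V_y)<D(x,y)$ for all $x\ne y$, then $\Mst_\delta=\hat M$.
\end{proposition}

The proof allows for deviating agents to lose all their indirect connections. To reach the exact threshold we must keep track of which connections they actually lose.

\subsection{Stronger externalities}

\begin{example}\label{ex:intro}
Let $X=\{0,1,2\}$, $z(x,y)=5-(x-y)^2$, $\kappa=2$ and $n_x=4$. A network in $\hat M$ consists of three 4-cycles. Without transfers, a swap between consecutive types gains $-2+32\lambda$, which is positive for $\lambda>1/16$. Splicing the cycles of two consecutive types changes $U/(1-\delta)$ by $-4+128\lambda$, which is positive for $\lambda>1/32$. Splicing both outer cycles into the middle one changes it by $-8+288\lambda$, which is positive already for $\lambda>1/36$. So pairs of types do not determine when sorting is efficient. The theorem below shows that they do determine which networks are stable.
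\end{example}

An \emph{interval} is a set $I$ of consecutive elements of $X$. If its elements are $y_1<\dots<y_l$, let
\[
C(I)=2\sum_{k=1}^{l-1}D(y_k,y_{k+1}),\qquad B(I)=\sum_{x,y\in I,\ x<y}n_xn_yZ(x,y).
\]
Define
\[
\underline\lambda=\min_{|I|\ge2}\frac{C(I)}{B(I)},\qquad
\bar\lambda=\min_{x\ne y}\frac{D(x,y)}{n_yz(x,y)+n_xz(y,x)},\qquad
\lambda^\circ=\begin{cases}\infty&\kappa\text{ even,}\\[2pt] \displaystyle\min_{x\ne y}\frac{D(x,y)}{n_xz(y,x)}&\kappa\text{ odd.}\end{cases}
\]
Let $\underline\delta,\bar\delta,\delta^\circ$ be the corresponding values of $\delta=\lambda/(1+\lambda)$, with $\delta^\circ=1$ for even $\kappa$.\footnote{The stability bound printed in \citet{bn15} equals $\bar\delta$ when $z$ is symmetric or the types are equally large. In general the two arguments of $z$ in that formula should be interchanged.}

\begin{theorem}\label{thm:main}
Assume supermodularity, hyperbolic decay with $\delta\in(0,1)$ and $\kappa\ge2$. Let there be any number $|X|\ge2$ of types, each with $n_x\ge\kappa+2$ and $\kappa n_x$ even. Then $\hat M\ne\emptyset$, $0<\underline\delta<\bar\delta<\delta^\circ$, and:
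\begin{enumerate}[(i)]
\item a network in $\hat M$ is efficient if and only if $\delta\le\underline\delta$;
\item a network in $\hat M$ is pairwise stable if and only if $\delta\le\bar\delta$;
\item if $\delta\le\bar\delta$, then $\Mst_\delta=\hat M$;
\item if $\bar\delta<\delta<\delta^\circ$, then $\Mst_\delta=\emptyset$. For even $\kappa$ this covers every $\delta>\bar\delta$.
\end{enumerate}
\end{theorem}

Parts (iii) and (iv) are the substance of the theorem. Their logic is one of free riding. The two ends of a cross link must between them bear the loss $D(x,y)$. If the link is cyclic, an agent who bears part of this loss would like to drop it, take a partner of her own type, and reach the other types through someone else. Connectivity can deter her only if the two links dropped in the swap together cut the network. With $\kappa+2$ agents in her type there are too many possible partners for this to sustain a bridgeless network. Bridges are harder to remove, and with an odd quota they can support a tree of types. Parity, however, forces some types in such a tree to be split, and below $\delta^\circ$ the smaller parts of a split type are not worth keeping attached.

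\section{Network structure}\label{sec:structure}

We next describe what a planner would choose instead of sorting.

\begin{definition}
Let $\mathcal I$ be a partition of $X$ into intervals. A \textbf{chain network} for $\mathcal I$ is a $\kappa$-regular network whose components are the sets $\bigcup_{x\in I}N_x$, $I\in\mathcal I$, with exactly two links between any two consecutive types of the same interval and no other cross links.
\end{definition}

The chain networks for the partition into singletons are the networks in $\hat M$. They all have the same aggregate utility, denoted $\hat U$.

\begin{theorem}\label{thm:eff}
Assume supermodularity, hyperbolic decay with $\delta\in(0,1)$, $\kappa\ge2$, self-sufficiency and parity. Then
\[
\max_\mu U(\mu)=\hat U+(1-\delta)\max_{\mathcal I}\sum_{I\in\mathcal I}\bigl[\lambda B(I)-C(I)\bigr],
\]
and the efficient networks are exactly the chain networks for the maximizing partitions.
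\end{theorem}

In our notation the earlier bound is $\underline\lambda\le\min_{x\ne y}2D(x,y)/(n_xn_yZ(x,y))$. It can be far from tight, since $C(I)$ has one term per consecutive pair of types while $B(I)$ has one term per pair. For instance, take equally large types $X=\{1,\dots,l\}$ and $z(x,y)=K-(x-y)^2$. As $K\to\infty$, the ratio of $\underline\lambda$ to the earlier bound tends to $2/l$.

Parts (i), (iii) and (iv) of Theorem~\ref{thm:main} locate the conflict between stability and efficiency.

\begin{corollary}\label{cor:tension}
Under the conditions of Theorem~\ref{thm:main}, let $\delta<\delta^\circ$, which is no restriction for even $\kappa$. Then some network is both pairwise stable and efficient if and only if $\delta\le\underline\delta$.
\end{corollary}

\section{Limits to sorting}\label{sec:limits}

Each network in this section is connected and $\kappa$-regular, and each slot of type $x$ has excess at least $-a_x$. By Lemma~\ref{lem:verify}, it is then enough to check swaps. Since the network is connected, $\Delta\le0$ in \eqref{eq:gain}.

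\begin{example}[The bound $\kappa+2$ cannot be lowered]\label{ex:tight}
Fix any $\kappa\ge2$. Let $X=\{-1,0,1\}$ and $z(x,y)=1+2x^2+xy$, with $n=\kappa+1$ agents of each type. Parity holds, $D(0,\pm1)=1$, $D(-1,1)=4$ and $\bar\lambda=1/(4n)$.

Start from three cliques. For each of the types $\pm1$, delete one of its links and one link of type $0$, using different links of type $0$ in the two cases. Reconnect the four ends by two cross links. Call the two affected agents of type $\pm1$ its gateways. Give excess $-1$ to each gateway's cross slot. On each internal link of a gateway, give her $+1$ and her partner $-1$. All other excesses are $0$.

A swap within type $0$ gains at most $0$. A swap between types $0$ and $\pm1$ gains at most $-1+1=0$, and one between types $-1$ and $1$ at most $-4+2<0$. Within type $\pm1$ only the two gateways are non-adjacent. Their swap gains at most $0$ unless both drop their cross links. In that case both lose the other two types, and the gain is $2-2\lambda n(3+2)$. So this unsorted network is stable for all $\lambda\ge1/(5n)$, a range that begins below $\bar\lambda$.
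\end{example}

In the next two examples $\kappa=3$, $X=\{0,1\}$ and $z(x,y)=2-(x-y)^2$, so $D(0,1)=2$. Let $Q$ be the graph on five agents obtained by subdividing one link of the complete graph $K_4$. It has one agent of degree two and four of degree three.

\begin{example}[Parity cannot be dropped]\label{ex:parity}
Let $n_0=n_1=5$, so that $\hat M=\emptyset$ and $\bar\lambda=1/5$. Arrange each type as a copy of $Q$, link the two agents of degree two, and use no transfers. The two cross slots have excess $-1$ and all others $0$. No swap across types has a positive gain. A swap within a type gains at most $0$ if it keeps the cross link, and at most $1-10\lambda$ if it drops it. The network is thus stable for $\lambda\ge1/10$.

Hence $\Mst_\delta\ne\hat M$ for $1/11\le\delta<1/6=\bar\delta$, although the hypotheses of Theorem~1(iii) in \citet{bn15} hold. The reason is that when an agent drops a bridge, her new partner loses the other type too.
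\end{example}

\begin{example}[The threshold $\delta^\circ$ can be attained]\label{ex:odd}
Let $n_0=10$ and $n_1=6$. Theorem~\ref{thm:main} applies, with $\underline\lambda=1/30$, $\bar\lambda=1/8$ and $\lambda^\circ=1/5$. Arrange type $0$ as two copies of $Q$, and type $1$ as $K_{3,3}$ with one link removed. Match the agents of degree two across the types. Give excess $-2$ to the two cross slots of type $1$ and $0$ to all other slots.

Only a swap within type $1$ could have a positive gain. Each cross link that such a swap drops adds $2$ to the gain and costs $10\lambda$ in lost connections. So the network is stable for all $\lambda\ge\lambda^\circ$. By Theorem~\ref{thm:eff} it is also efficient there.
\end{example}

\section{Concluding discussion}\label{sec:discussion}

The proofs of Theorem~\ref{thm:main}(ii)--(iv) use supermodularity only through $D(x,y)>0$ for $x\ne y$. These parts therefore also apply to unordered types, such as languages or ethnic groups, that satisfy this inequality. The order on types matters only for efficiency.

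Some cases remain open. If parity fails, or some type has exactly $\kappa+1$ agents, we characterize the stable networks only for the weak spillovers of Proposition~\ref{prop:weak}. In particular, when there are two types, parity holds and one of them has $\kappa+1$ agents, we neither confirm nor refute the earlier uniqueness claim on the rest of its range. For odd quotas we do not describe the stable networks at $\delta\ge\delta^\circ$. Finally, our arguments use the fact that indirect benefits depend only on connectivity, and they do not cover benefits that decay with path length.

\begin{thebibliography}{99}
\bibitem[Becker(1973)]{becker} Becker, G.S., 1973. A theory of marriage: Part I. \emph{Journal of Political Economy} 81, 813--846.
\bibitem[Bir\'o et al.(2018)]{biro} Bir\'o, P., Kern, W., Paulusma, D., Wojuteczky, P., 2018. The stable fixtures problem with payments. \emph{Games and Economic Behavior} 108, 245--268.
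\bibitem[Bjerre-Nielsen(2015)]{bn15} Bjerre-Nielsen, A., 2015. Sorting in networks: Adversity and structure. arXiv:1503.07389, revised version.
\bibitem[Bjerre-Nielsen(2020)]{bn20} Bjerre-Nielsen, A., 2020. Assortative matching with network spillovers. \emph{Journal of Economic Theory}, article 105028.
\bibitem[Bloch and Jackson(2007)]{bj} Bloch, F., Jackson, M.O., 2007. The formation of networks with transfers among players. \emph{Journal of Economic Theory} 133, 83--110.
\bibitem[Bullinger et al.(2022)]{blm} Bullinger, M., Lenzner, P., Melnichenko, A., 2022. Network creation with homophilic agents. arXiv:2204.13757.
\bibitem[de Mart\'i and Zenou(2017)]{dz} de Mart\'i, J., Zenou, Y., 2017. Segregation in friendship networks. \emph{Scandinavian Journal of Economics} 119, 656--708.
\bibitem[Jackson and Wolinsky(1996)]{jw} Jackson, M.O., Wolinsky, A., 1996. A strategic model of social and economic networks. \emph{Journal of Economic Theory} 71, 44--74.
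\bibitem[Jim\'enez-Mart\'inez and Melguizo-L\'opez(2022)]{jm} Jim\'enez-Mart\'inez, A., Melguizo-L\'opez, I., 2022. Making friends: The role of assortative interests and capacity constraints. \emph{Journal of Economic Behavior \& Organization} 203, 431--465.
\bibitem[McPherson et al.(2001)]{mcpherson} McPherson, M., Smith-Lovin, L., Cook, J.M., 2001. Birds of a feather: Homophily in social networks. \emph{Annual Review of Sociology} 27, 415--444.
\bibitem[Sotomayor(1992)]{sotomayor} Sotomayor, M., 1992. The multiple partners game. In: Majumdar, M. (Ed.), \emph{Equilibrium and Dynamics: Essays in Honour of David Gale}. Macmillan.
\end{thebibliography}

\appendix

\section{Auxiliary results}\label{app:aux}

\begin{fact}\label{fact:chain}
Under parity, every partition of $X$ into intervals has a chain network.
\end{fact}

\begin{proof}
Place $N_x$ on a circle. Link agents at circular distance at most $\lfloor\kappa/2\rfloor$, and also antipodal agents if $\kappa$ is odd. This graph is $\kappa$-regular and has a Hamilton cycle.

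Merge the types of each interval in increasing order. Suppose the types up to $x$ have been merged into a graph with a Hamilton cycle that contains an internal link $ii'$ of type $x$. Take a link $jj'$ on the Hamilton cycle of the next type $y$, and replace $ii',jj'$ by $ij,i'j'$. Degrees are preserved. The two cycles become one Hamilton cycle containing $n_y-1$ internal links of type $y$, so the construction can continue.
\end{proof}

\begin{lemma}\label{lem:verify}
Let $\mu$ be $\kappa$-regular, with $e(s)\ge-a_x$ for every slot $s$ of every type $x$. If no swap has a positive gain, then $\mu$ is pairwise stable.
\end{lemma}

\begin{proof}
Deleting a link lowers the excess of each of its slots to that of a vacant slot and cannot raise any $\rho_i$. By \eqref{eq:payoff}, deletions never raise a coalition's total payoff. A blocking move must therefore form a link. By regularity it then deletes a link at each end, so it consists of a swap and possibly further deletions. Its gain is at most that of the swap.
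\end{proof}

For the rest of this appendix, fix a pairwise stable network $\mu$ and transfers that support it.

\begin{lemma}\label{lem:component}
Any two cycles consisting only of agents of type $x$ lie in the same component. Consequently, if $\mu$ has no outer slot, then $\mu\in\hat M$.
\end{lemma}

\begin{proof}
The excesses on an internal link sum to zero, so each cycle carries a slot with $e\le0$. If the cycles lie in different components, swapping these slots merges the components and disconnects nobody. Its gain is at least $\lambda\Delta>0$, a contradiction.

If there is no outer slot, each component is $\kappa$-regular and has a single type. It contains a cycle because $\kappa\ge2$. So each type has just one component.
\end{proof}

If a slot $s$ of agent $i$ holds a bridge, let $F(s)$ be the set of agents whom its deletion separates from $i$. For any other slot let $F(s)=\emptyset$. The \emph{price} of $s$ is
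\[
p(s)=e(s)+2\lambda\sum_{k\in F(s)}z(x_i,x_k).
\]
We call a slot \emph{negative} or \emph{positive} according to the sign of its price. Vacant slots are negative. The two prices on a cyclic link sum to zero if it is internal, and to a negative number if it is a cross link. On an internal bridge they have a positive sum.

Slots $s,t$ of distinct non-adjacent agents $i,j$ \emph{clash} if both hold cyclic links and their swap separates $i$ or $j$ from someone to whom she was connected.

\begin{lemma}\label{lem:price}
Let $i$ and $j$ be distinct non-adjacent agents of the same type, with slots $s$ and $t$ respectively.
\begin{enumerate}[(a)]
\item If $s$ and $t$ do not clash, then $p(s)+p(t)\ge0$.
\item If they clash, then $i$ and $j$ lie on a common cycle, and $s$ clashes with no other slot of $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We claim that the swap disconnects $i$ and $j$ from nobody outside $F(s)\cup F(t)$. If both slots hold cyclic links, this is the hypothesis. Otherwise let $k\notin F(s)\cup F(t)$ be connected to $i$ or $j$, and take a shortest path from $k$ to $\{i,j\}$, say ending at $i$. The path avoids $j$, and hence the link in $t$. If $s$ holds a bridge, the path avoids it too, since $k\notin F(s)$. So $k$ stays connected to $\{i,j\}$ when any bridges in $s,t$ are deleted. At most one cyclic link remains to be deleted. This changes no component, because its cycle contains no bridge. Adding $ij$ proves the claim.

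As $i$ and $j$ have the same type, it follows that
\[
\lambda\Delta\ge-[p(s)-e(s)]-[p(t)-e(t)].
\]
The gain \eqref{eq:gain} is thus at least $-p(s)-p(t)$, and it is non-positive.

(b) Let $s$ hold $ii'$ and $t$ hold $jj'$. The network $\mu'=\mu\setminus\{ii'\}$ has the same components as $\mu$, so a clash requires $jj'$ to be a bridge of $\mu'$. Since $jj'$ is cyclic in $\mu$, the link $ii'$ joins the two sides of this bridge, and the two links lie on a common cycle.

Agent $i$ must be on $j$'s side, since otherwise $ij$ would rejoin the two sides. Hence $jj'$ separates $j$ from $i'$ in $\mu'$. It is therefore the first link of every path from $j$ to $i'$ in $\mu'$, which determines $t$ uniquely.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Sorting: weak externalities}

\begin{lemma}\label{lem:threshold}
A network in $\hat M$ is pairwise stable if and only if $\lambda\le\bar\lambda$.
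\end{lemma}

\begin{proof}
Let $\lambda\le\bar\lambda$ and use no transfers. Each agent already has the highest utility possible in a network without cross links, so a blocking move must form a cross link, say between types $x$ and $y$. Each deviator then has at most $\kappa-1$ partners of her own type and is connected only to types $x$ and $y$. Their joint gain, divided by $1-\delta$, is at most
\begin{equation}\label{eq:cross}
-D(x,y)+\lambda\,[n_yz(x,y)+n_xz(y,x)],
\end{equation}
which is non-positive.

If $\lambda>\bar\lambda$, choose $x\neq y$ for which \eqref{eq:cross} is positive. Whatever the transfers, each of the two types has a slot with $e\le0$ on a cyclic link. Swapping these slots gains at least \eqref{eq:cross}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
The hypothesis implies $\lambda<\bar\lambda$, so $\hat M\subseteq\Mst_\delta$ by Lemma~\ref{lem:threshold}. By Lemma~\ref{lem:component} it remains to show that a stable network has no outer slot.

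Suppose it has one. For outer slots of type $x$ put $q(s)=e(s)+2\lambda V_x$. By hypothesis, $q$ is negative on vacant slots and has a negative sum over the two slots of each cross link. So its minimum $-c$ is negative. Let it be attained at a slot $s$ of an agent $i$ of type $x$.

Agent $i$ has at most $\kappa-1$ neighbors in $N_x$, so the set $J$ of her non-neighbors in $N_x\setminus\{i\}$ is non-empty. Any swap within $N_x$ has $\Delta\ge-2V_x$. Hence every slot $t$ of an agent in $J$ has $e(t)\ge-q(s)=c>0$. Such a slot is not vacant. It does not hold a cross link, since the opposite slot would have $q<-c$. It does not hold a link within $J$, since the excesses on that link sum to zero. So an agent of $J$ has $\kappa$ partners among the at most $\kappa-1$ neighbors of $i$ in $N_x$, a contradiction.
\end{proof}

\subsection{Sorting: a quota of two}

\begin{lemma}\label{lem:two}
If $\kappa=2$ and $n_x\ge4$ for all $x$, then no pairwise stable network has an outer slot.
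\end{lemma}

\begin{proof}
Every component is a cycle or a path. Two non-adjacent agents with vacant slots would block, so a path component has at most two agents. Thus every agent not on a cycle has a vacant slot.

Orient each cycle. For an agent $i$ on a cycle, let $s_i^+$ and $s_i^-$ be her forward and backward slots. For any other agent let both symbols denote one vacant slot.

Let $i,j$ be distinct, non-adjacent and of the same type. Swapping $s_i^+$ and $s_j^+$ disconnects nobody. Indeed, if $i$ and $j$ are on the same cycle, it splits into two paths that the link $ij$ rejoins, and otherwise each cycle loses at most one link. The same holds for backward slots. Therefore
\begin{equation}\label{eq:two}
e(s_i^+)+e(s_j^+)\ge0,\qquad e(s_i^-)+e(s_j^-)\ge0 .
\end{equation}

We claim that $T_x=\sum_{i\in N_x}[e(s_i^+)+e(s_i^-)]\ge0$ for every $x$. Suppose first that some cycle lies inside $N_x$. It contributes zero to $T_x$ and carries a slot with $e\le0$. Swapping that slot with $s_j^+$ or $s_j^-$, for any $j\in N_x$ off this cycle, disconnects nobody. So $e(s_j^\pm)\ge0$, and the claim follows.

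Otherwise the links inside $N_x$ form disjoint paths. Number its agents $1,\dots,n_x$ so that only consecutive agents can be linked. Since $n_x\ge4$, the agents $k$ and $k+2$ modulo $n_x$ are distinct and non-adjacent. Summing \eqref{eq:two} over all $k$ gives $2T_x\ge0$.

Finally, in $\sum_xT_x$ each link $ij$ on a cycle contributes $-D(x_i,x_j)$, and each agent $i$ off the cycles contributes $-2a_{x_i}$. As the total is non-negative, all agents are on cycles and all links are internal.
\end{proof}

\subsection{Sorting: larger quotas}

In this subsection $\kappa\ge3$, parity holds, $n_x\ge\kappa+2$ for all $x$, and $\lambda<\lambda^\circ$. Fix a pairwise stable network $\mu$ and supporting transfers. Call a bridge \emph{firm} if neither of its slots is negative. Give each slot the \emph{weight}
\[
w(s)=\begin{cases}-1&\text{if }p(s)<0,\\ 0&\text{if $p(s)=0$ and $s$ holds a cyclic internal link,}\\ +1&\text{otherwise.}\end{cases}
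\]
By the remarks following the definition of prices, the two weights on a link sum to
\begin{equation}\label{eq:weights}
\begin{cases}2&\text{on a firm bridge,}\\ 0&\text{on any other internal link,}\\ \text{at most }0&\text{on any other cross link.}\end{cases}
\end{equation}
Let $W_x$ be the total weight of the outer slots of type $x$. The number of these slots is $\kappa n_x$ minus twice the number of links inside $N_x$, and each has weight $\pm1$. So $W_x$ is even. If $\varphi$ denotes the number of firm cross bridges, then \eqref{eq:weights} gives
\begin{equation}\label{eq:upper}
\sum_{x\in X}W_x\le2\varphi .
\end{equation}

The \emph{clusters} are the components that remain when all firm cross bridges are deleted. Let $c_x$ be the number of clusters containing an agent of type $x$ who is an end of a firm cross bridge. The next two lemmas show that $W_x\ge2c_x$ for every type.

\begin{lemma}\label{lem:quiet}
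If no outer slot of type $x$ is negative, then $W_x\ge2c_x$.
\end{lemma}

\begin{proof}
Here type $x$ has no vacant slot and $W_x$ is its number of outer slots. Call the components of the subgraph induced on $N_x$ \emph{pieces}. Each piece lies in one cluster, so $c_x$ is at most the number of pieces incident with a firm cross bridge. Call such a piece \emph{exceptional} if it has only one outer slot. It suffices to show that at most one piece is exceptional. For then $W_x\ge2c_x-1$, and $W_x$ is even.

If $\kappa$ is even, every piece has an even number of outer slots, so none is exceptional. Let $\kappa$ be odd, and suppose $P\ne P'$ are exceptional with $|P|\le|P'|$. Then $2|P|\le n_x$. Both pieces have minimum degree at least $\kappa-1\ge2$, so both contain cycles. By Lemma~\ref{lem:component} they lie in the same component.

Let $ki$ be the only link leaving $P$, where $k\in P$ and $i$ has type $y\ne x$. Let $s$ be $k$'s slot on it and $s'$ be $i$'s. Choose a slot $t$ with $e(t)\le0$ on a cycle in $P'$. Swapping $s$ and $t$ reattaches $P$ to the rest of the component and disconnects nobody. Hence $e(s)\ge-e(t)\ge0$. Since $F(s')=P$,
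\[
p(s')=-D(x,y)-e(s)+2\lambda|P|\,z(y,x)\le-D(x,y)+\lambda n_xz(y,x)<0,
\]
where the last step uses $\lambda<\lambda^\circ$. So $ki$ is not firm, a contradiction.
\end{proof}

\begin{lemma}\label{lem:active}
If some outer slot of type $x$ is negative, then $W_x\ge\max\{2,2c_x\}$.
\end{lemma}

\begin{proof}
Let $A\ne\emptyset$ be the set of agents in $N_x$ who have a negative slot, outer or not. Define
\[
Y=\{j\in N_x: j\text{ is adjacent to every member of }A\setminus\{j\}\},\qquad H=N_x\setminus Y.
\]
Let $H_+$ be the set of agents in $H$ whose slots are all positive, and let $d=|H_+|$. Each member of $A$ is adjacent to all members of $Y$ other than herself, so $|Y|\le\kappa+1$. Put
\[
h=\kappa+1-|Y|\ge0,\qquad r=n_x-\kappa-1,\qquad\text{so that }|H|=r+h .
\]
We have $r\ge1$, and parity gives $r\ge2$ when $\kappa=3$. Thus $(\kappa-2)r\ge2$.

The \emph{cells} are the components that remain when all firm bridges, internal or cross, are deleted. Cells and firm bridges form a forest. Consider the subforest $\mathcal F$ whose vertices are the $g$ cells meeting $N_x$ and whose edges are the $f$ firm bridges inside $N_x$. It has $m=g-f\ge1$ trees. Each tree lies within one cluster, so $c_x\le m$. Let $f_Y$ be the number of firm bridges with both ends in $Y$.

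\medskip\noindent\emph{Step 1: counting weights.}
Each $j\in H$ has a non-neighbor in $A\setminus\{j\}$. Apply Lemma~\ref{lem:price} to a negative slot of that non-neighbor. It shows that at most one slot of $j$ fails to be positive, and that if one does, then $j$ lies on a common cycle with a member of $A$. So the slots of an agent in $H_+$ have total weight $\kappa$. Those of an agent in $H\setminus H_+$ have total weight at least $\kappa-2$, with equality only if she belongs to $A$.

By \eqref{eq:weights}, the slots on links inside $Y$ have total weight $2f_Y$. A member of $Y\cap A$ has exactly $h$ further slots, each of weight at least $-1$. The further slots of a member of $Y\setminus A$ have non-negative weight. All slots of type $x$ together weigh $W_x+2f$, so
\begin{equation}\label{eq:step1}
W_x+2f\ \ge\ (\kappa-2)|H|+2d+2f_Y-h|Y| .
\end{equation}

\noindent\emph{Step 2: counting cells.}
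We claim that $N_x\setminus H_+$ meets at most $1+f_Y$ cells. A cycle lies within one cell, so by Step~1 every agent of $H\setminus H_+$ shares a cell with a member of $A$. It is therefore enough to consider $A\cup Y$.

If the members of $A$ are pairwise adjacent, then $A\subseteq Y$. The subgraph induced on $Y$ is then connected, so it meets at most $1+f_Y$ cells.

Otherwise take non-adjacent $b,b'\in A$. By Lemma~\ref{lem:price}, any two non-adjacent members of $A$ lie on a common cycle, so $b$ and $b'$ share a cell. Let $j$ be any other member of $A\cup Y$. If $j$ is non-adjacent to $b$ or $b'$, then $j\in A$ and she is in that cell for the same reason. If $j$ is adjacent to both, she is also in that cell, since two distinct cells are joined by at most one link. This proves the claim, and hence
\begin{equation}\label{eq:step2}
g\le1+f_Y+d .
\end{equation}

Subtracting twice \eqref{eq:step2} from \eqref{eq:step1}, and using that $h$ is an integer, we obtain
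\begin{equation}\label{eq:key}
\begin{split}
W_x-2m&\ge(\kappa-2)(r+h)-h(\kappa+1-h)-2\\
&=(\kappa-2)r-4+(h-1)(h-2)\ \ge\ -2 .
\end{split}
\end{equation}
If $W_x\ge2m$ we are done. Since $W_x$ is even, the only other possibility is $W_x=2m-2$.

\medskip\noindent\emph{Step 3: the case $W_x=2m-2$.}
Now equality holds in \eqref{eq:step1}, in \eqref{eq:step2} and throughout \eqref{eq:key}. This has the following consequences.
\begin{enumerate}[(a)]
\item $h\in\{1,2\}$. In particular $Y\ne\emptyset$.
\item $Y\subseteq A$, and every slot of a member of $Y$ is negative unless it holds a link inside $Y$.
\item $H\setminus H_+\subseteq A$. So $N_x$ is the disjoint union of $A$ and $H_+$.
\item No cell meets both $A$ and $H_+$.
\end{enumerate}
A member of $Y$ belongs to $A$ and is adjacent to the rest of $A$. So $|A|\le\kappa+1<n_x$, and $H_+\ne\emptyset$.

We claim that every slot of a member of $A$ is negative unless it holds a link inside $A$. For members of $Y$ this follows from (b). Let $b\in A\cap H$. She has a non-neighbor $b'\in A\setminus\{b\}$, who also lies in $H$. Both are adjacent to every member of $Y$, which forces $h=2$ and $|Y|=\kappa-1$. The $\kappa-1$ slots of $b$ on links to $Y$ are opposite negative slots, by (b). They are positive, because the prices on an internal link have a non-negative sum. As $b\in A$, her one remaining slot is negative. This proves the claim.

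It follows that no firm bridge joins a member of $A$ to an agent outside $A$. Together with (c) and (d), this shows that no tree of $\mathcal F$ meets both $A$ and $H_+$. Both sets are non-empty, so $m\ge2$ and $H_+$ meets at most $m-1$ trees. Every end of type $x$ of a firm cross bridge lies in $H_+$, so $c_x\le m-1$. Hence $W_x=2(m-1)\ge\max\{2,2c_x\}$.
\end{proof}

\begin{lemma}\label{lem:large}
The network $\mu$ has no outer slot.
\end{lemma}

\begin{proof}
Clusters and firm cross bridges form a forest with $\varphi$ edges. If $\varphi\ge1$, then at least $\varphi+1$ clusters are incident with an edge, and each of them is counted in some $c_x$. Lemmas~\ref{lem:quiet} and~\ref{lem:active} then give
\[
\sum_xW_x\ge2\sum_xc_x\ge2\varphi+2,
\]
contradicting \eqref{eq:upper}. So $\varphi=0$.

Each $W_x$ is non-negative by the same lemmas, so \eqref{eq:upper} forces $W_x=0$ for all $x$. By Lemma~\ref{lem:active}, no outer slot is negative. Then $W_x$ is the number of outer slots of type $x$, and there are none.
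\end{proof}

\subsection{Network structure}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
For any network $\mu$, let $L(\mu)$ be the sum of $D(x_i,x_j)$ over its cross links $ij$, plus $a_x$ for each vacant slot of each type $x$. Let $S(\mu)$ be the sum of $Z(x_i,x_j)$ over unordered pairs of distinct connected agents. Let $\hat S$ be the same sum over pairs of distinct agents of equal type. Summing \eqref{eq:payoff} over all agents gives
\begin{equation}\label{eq:welfare}
\frac{U(\mu)-\hat U}{1-\delta}=\lambda\,[S(\mu)-\hat S]-L(\mu).
\end{equation}
For a chain network for $\mathcal I$, the right-hand side is $\sum_{I\in\mathcal I}[\lambda B(I)-C(I)]$. Such a network exists for every $\mathcal I$ by Fact~\ref{fact:chain}.

Now let $\mu$ be arbitrary. By parity it has an even number of vacant slots, which we pair up in any way. Form a multigraph on $X$ with one edge for each cross link and one edge, possibly a loop, for each pair of vacant slots. The degree of $x$ is its number of outer slots, which is even. So each gap between two consecutive types is spanned by an even number of edges. Cut $X$ at the gaps spanned by no edge, and let $\mathcal I$ be the resulting partition. Every gap inside an interval of $\mathcal I$ is spanned at least twice.

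An edge with ends $x,y$ contributes at least $D(x,y)$ to $L(\mu)$. The inequality is strict for a pair of vacant slots, since $a_x+a_y>D(x,y)$. By \eqref{eq:D}, $D(x,y)$ is at least the sum of $D$ over the gaps that the edge spans, strictly so if it spans more than one. Therefore
\[
L(\mu)\ge\sum_{I\in\mathcal I}C(I).
\]
Equality requires that there be no vacant slot, that cross links join only consecutive types, and that each gap inside an interval carry exactly two links.

No link joins different intervals, so $S(\mu)-\hat S\le\sum_{I\in\mathcal I}B(I)$. Equality here requires the agents of each interval to be connected. Hence \eqref{eq:welfare} is at most $\sum_{I\in\mathcal I}[\lambda B(I)-C(I)]$, with equality only if $\mu$ is a chain network for $\mathcal I$. Both assertions follow.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fact~\ref{fact:chain} gives $\hat M\ne\emptyset$, and \eqref{eq:D} gives $\underline\lambda>0$. For $x<y$, let $I$ be the interval from $x$ to $y$. By \eqref{eq:D} and $n_x,n_y>2$,
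\[
\underline\lambda\le\frac{C(I)}{B(I)}\le\frac{2D(x,y)}{n_xn_yZ(x,y)}<\frac{D(x,y)}{n_yz(x,y)+n_xz(y,x)} .
\]
So $\underline\lambda<\bar\lambda$. Also $\bar\lambda<\lambda^\circ$, because $z$ is positive.

By Theorem~\ref{thm:eff}, a network in $\hat M$ is efficient exactly when $\lambda B(I)\le C(I)$ for every interval $I$. This is (i). Part (ii) is Lemma~\ref{lem:threshold}.

Finally let $\delta<\delta^\circ$. A pairwise stable network has no outer slot, by Lemma~\ref{lem:two} if $\kappa=2$ and by Lemma~\ref{lem:large} if $\kappa\ge3$. Lemma~\ref{lem:component} then gives $\Mst_\delta\subseteq\hat M$. Combined with (ii), this proves (iii) and (iv).
\end{proof}

\end{document}
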